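# Real eigenvalues of random Hermitian pencils with prescribed singular values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments of Hochstenbach, Mehl, and Plestenjak suggest that a large random Hermitian pencil almost always has a real eigenvalue. We study this question for complex Hermitian $n\times n$ pencils $A-\lambda B$ such that $B+iA$ has arbitrary prescribed positive singular values and independent Haar distributed left and right singular vectors. For every $n$, we determine the exact distribution of the Thompson canonical form, including the sign characteristic. An explicit function $v\in(0,n/4]$ of the singular values governs the behavior for large $n$. For even $n\to\infty$, a real eigenvalue exists with probability tending to one if and only if $v\to\infty$. If also $n-4v\to\infty$, the number of real eigenvalues obeys a law of large numbers, and the eigenvalues near the real axis, with their signs, converge to a universal Pfaffian point process. At the scale used, both conditions are necessary for this convergence.

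**Key words.** Hermitian pencil, sign characteristic, Thompson canonical form, random matrix, prescribed singular values, universality.

**AMS subject classifications.** 15A22, 15A21, 15B52, 60B20, 60G55.

## 1. Introduction

This paper concerns the real eigenvalues of a complex Hermitian $n\times n$ pencil $A-\lambda B$ whose coefficients may be indefinite. Each simple real eigenvalue carries a sign, and these signs determine which collisions can move eigenvalues off the real axis under Hermitian perturbations. In control theory, the same eigenvalues appear as the imaginary eigenvalues of even pencils.

The structure-preserving method for singular pencils of Hochstenbach, Mehl, and Plestenjak [15] relies on the fact that its random eigenvalues are generically nonreal. In [15, Rem. 3.8] this is contrasted with random regular pencils, for which experiments suggest that a real eigenvalue exists with probability tending to one, even for even $n$. Genericity cannot decide this question, since every number of real eigenvalues with the parity of $n$ occurs on an open set [5, 6].

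We examine the question in the model

$$G:=B+iA=U\Sigma V,\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\tag{1.1}$$

where the $\sigma_a>0$ are prescribed and $U,V$ are independent Haar unitary matrices. By conditioning, this covers every invertible random $G$ whose law is invariant under left and right unitary multiplication. One example is a pair $A,B$ of independent matrices from the Gaussian unitary ensemble (GUE).

Positive scaling of $G$ changes neither eigenvalues nor signs, so we always normalize by

$$\sum_{a=1}^n\frac1{1+\sigma_a^2}=\frac n2.\tag{1.2}$$

We then put

$$v=\sum_{a=1}^n\frac{\sigma_a^2}{(1+\sigma_a^2)^2},\qquad \ell=\sqrt{\frac{2nv}{n-4v}}.\tag{1.3}$$

Roughly, $v$ counts the singular values of order one. The quantity $n-4v=\sum_a(1-\sigma_a^2)^2/(1+\sigma_a^2)^2$ measures how far $G$ is from unitary. We set $\ell=\infty$ if $\Sigma=I$.

Let $N$ be the number of real eigenvalues, including $\infty$. We prove three results for the model (1.1).

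1. The joint law of all eigenvalues and signs is given by an explicit formula (Theorem 3.2). In particular, if $R$ is the triangular factor in the QR decomposition of $G$ and $n$ is even, then
$$\mathbb P(N=0)=\mathbb E\prod_{j=1}^{n/2}\tanh\Big((n+1-2j)\Big|\log\frac{R_{jj}}{R_{n+1-j,n+1-j}}\Big|\Big).$$
2. For even $n\to\infty$, this probability tends to zero if and only if $v\to\infty$ (Theorem 5.1).
3. If $v\to\infty$ and $n-4v\to\infty$, then $N/\ell\to\sqrt{2/\pi}$. Moreover, the eigenvalues and signs near the real axis, magnified by $\ell$, have a limit that does not depend on the singular values. For this local limit both conditions are necessary (Theorem 6.2).

No bound on the condition number and no limiting distribution of the singular values are assumed.

Earlier exact results concern Gaussian matrices. Real eigenvalues of unstructured real matrices and pencils are treated in [7, 8, 9, 16]. The closest result with signs is due to Kieburg, Verbaarschot, and Zafeiropoulos [18], who found the joint eigenvalue density of Gaussian matrices that are selfadjoint in a fixed indefinite inner product. For a GUE pair, the mere existence of a real eigenvalue can be deduced from inertia bounds [20] and the fluctuations of GUE eigenvalues [13].

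The ordinary eigenvalues of $U\Sigma V$ are the subject of the single ring theorem [12], and Kieburg and Kösters [17] related them exactly to the singular values through the spherical transform. We use the same transform for congruence instead of similarity. The main obstacle is that simple real eigenvalues obstruct the structured Schur form. We overcome it by analytic continuation in the singular values, starting from $\Sigma=I$.

Section 2 collects background, and Section 3 derives the exact law. Section 4 analyzes the diagonal of $R$. Existence of real eigenvalues and universality are proved in Sections 5 and 6. Section 7 gives examples and related structures, and Section 8 concludes.

## 2. Preliminaries

Throughout,
$$m=\lfloor n/2\rfloor,\qquad c=(n-1)/2,\qquad \nu_j=n+1-2j.$$
Integrals over angles $\theta\in\mathbb R/2\pi\mathbb Z$ and $\alpha\in\mathbb R/\pi\mathbb Z$ are normalized to have total mass one.

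With $\lambda=\tan\zeta$ and $u=e^{2i\zeta}$, the equation $A\mathbf x=\lambda B\mathbf x$ becomes $G\mathbf x=uG^*\mathbf x$. Suppose that the eigenvalues are simple. The eigenvectors then satisfy $\mathbf x_a^*G\mathbf x_b\ne0$ exactly when $\bar u_au_b=1$.

We record a nonreal pair by its value $\zeta=z\in\mathbb C/\pi\mathbb Z$ with $\operatorname{Im}z>0$. We record a real eigenvalue by its *phase*
$$\theta=\arg(\mathbf x^*G\mathbf x)\in\mathbb R/2\pi\mathbb Z.$$
The eigenvalue is $\tan\theta$, and its sign is $\operatorname{sgn}(\mathbf x^*B\mathbf x)=\operatorname{sgn}\cos\theta$. We call the phases and the values $z$ the *points* of the pencil. They are the data of its Thompson canonical form [23].

Let $R$ be the QR factor of $G$ with positive diagonal, and set
$$t_j=\log R_{jj}\quad(1\le j\le n),\qquad x_j=t_j-t_{n+1-j}\quad(1\le j\le m).$$
For fixed $\Sigma$ these variables are bounded.

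**Theorem 2.1** (Gelfand–Naimark [10]; see also [17]). *For $s\in\mathbb C^n$,*
$$\mathbb E\exp\Big(2\sum_j(s_j-n+j)t_j\Big)=\frac{\det[\sigma_a^{2s_b}]}{\det[\sigma_a^{2(n-b)}]}\prod_{a<b}\frac{b-a}{s_a-s_b},\tag{2.1}$$
*where coinciding parameters are treated by continuity.*

For $J\subseteq\{1,\dots,m\}$, define the finite measures
$$\mu(dt)=e^{-\nu\cdot t}\,\mathbb P(dt),\qquad w_J(dx)=e^{-\sum_{j\in J}\nu_jx_j}\,\mathbb P\big((x_j)_{j\in J}\in dx\big).$$
Write $w=w_{\{1,\dots,m\}}$, and let $M_J$ be the total mass of $w_J$. For singletons we write $w_j$ and $M_j$.

**Lemma 2.2.** *The measures $\mu$ and $w$ are invariant under permutations of coordinates. Each $w_J$ is even in every coordinate, and $M_J\le M_j\le1$ for $j\in J$. The law of each $x_j$ is log-concave.*

*Proof.* The left side of (2.1) is $\int\exp(2\sum_j(s_j-c)t_j)\,\mu(dt)$, and the right side is symmetric in $s$. Hence $\mu$ is symmetric. Since $\nu\cdot t=\sum_{j\le m}\nu_jx_j$, the symmetries of $w$ and $w_J$ follow. For $J'\subseteq J$, evenness gives
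$$M_{J'}=\int\prod_{j\in J\setminus J'}\cosh(\nu_jx_j)\,dw_J\ge M_J.$$

Comparing (2.1) with the Harish-Chandra–Itzykson–Zuber integral [14] shows that $\mu$ is a multiple of the law of the diagonal of $V^*(\log\Sigma)V$. That law is a linear image of the uniform measure on a Gelfand–Tsetlin polytope [1]. Linear images and exponential tilts preserve log-concavity [21]. ∎

For a vector $\zeta$ of any length, put
$$\Delta(\zeta)=\prod_{a<b}2i\sin(\zeta_a-\zeta_b),\qquad T(\zeta)=\prod_{a<b}\Big(-i\tan\frac{\zeta_a-\zeta_b}2\Big).$$
In length $n$ we have $\Delta(\zeta)=\det[e^{i\nu_b\zeta_a}]$, and the eigenangles of a Haar unitary matrix have density $\Delta(\theta)T(\theta)/n!$. Schur's Pfaffian identity (see [22]) states that
$$T(\zeta)=\operatorname{Pf}\Big[-i\tan\frac{\zeta_a-\zeta_b}2\Big].\tag{2.2}$$
For odd length, the matrix is bordered skew-symmetrically by a last column of ones.

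## 3. The distribution of the canonical form

We begin with the case in which all eigenvalues are real. Let
$$\Theta=\{\theta\in(\mathbb R/2\pi\mathbb Z)^n:\ \theta_a-\theta_b\notin\pi\mathbb Z\text{ for }a\ne b\}.$$

**Proposition 3.1.** *On the event that all eigenvalues are real and simple, the phases, listed in random order, have the density*
$$\frac1{n!}\,\Delta(\theta)\int T(\theta+it)\,\mu(dt),\qquad\theta\in\Theta.\tag{3.1}$$

*Proof.* Replace $\Sigma$ by $\Sigma^h$, $h\in\mathbb R$, and let $\mu_h$ be the corresponding measure. Since $U\Sigma^hV$ is congruent to $\Sigma^hVU$, we may take $G=\Sigma^hW$ with $W$ Haar distributed. The vector $t$ is real analytic in $(h,W)$ and vanishes at $h=0$. Thus (3.1) is real analytic on $\mathbb R\times\Theta$. We show that the true density is also analytic and has the same Taylor series at $h=0$.

*Step 1: analyticity.* Invertible matrices $G$ whose pencil has simple real spectrum form an open set, on which the phases are locally analytic. Hence the triples $(h,W,\theta)$ for which $\theta\in\Theta$ lists the phases of $\Sigma^hW$ form an analytic manifold. Consider its projection to $(h,\theta)$.

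This projection is proper. Indeed, if $(h,\theta)$ converges in $\mathbb R\times\Theta$, then $W$ converges along a subsequence, and the limiting pencil has simple real spectrum.

It is also a submersion. From $G\mathbf x_a=e^{2i\theta_a}G^*\mathbf x_a$ we see that $\arg(\mathbf x^*G\mathbf x)$ is stationary at $\mathbf x=\mathbf x_a$. Along $We^{isZ}$ with $Z$ Hermitian, it follows that
$$\dot\theta_a=\operatorname{Re}\operatorname{tr}(Z\Pi_a),\qquad \Pi_a=\frac{\mathbf x_a\mathbf x_a^*G}{\mathbf x_a^*G\mathbf x_a}.$$
If a real combination $\sum d_a\dot\theta_a$ vanishes for all $Z$, then $\sum d_a\Pi_a$ is skew-Hermitian. But $\Pi_a\Pi_b=\delta_{ab}\Pi_a$, so this matrix has the real eigenvalues $d_a$. Hence all $d_a$ vanish.

Lift the coordinate vector fields of $\mathbb R\times\Theta$ orthogonally, using the analytic metric of $\mathbb R\times U(n)$. Their flows give analytic local trivializations with compact, possibly empty, fibers. The density of the phases is the integral of an analytic function over such a fiber. It is therefore analytic in $(h,\theta)$.

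*Step 2: a pointwise identity.* Let $F\in C_c^\infty(\Theta)$ be symmetric. For Hermitian $Y$, let $f_Y(h,W)$ be $F$ evaluated at the phases of $e^{hY}W$, and zero if the spectrum is not real and simple. This function is smooth. Define
$$(\mathcal D_Yf)(W)=-i\,\partial_sf(e^{isY}W)\big|_{s=0}.$$
For holomorphic $g$, the formula
$$P_j(\partial)g(\theta)=\partial_h^j\int g(\theta-it)\,\mu_h(dt)\Big|_{h=0}\tag{3.2}$$
defines a differential operator with constant coefficients and order at most $j$. We apply this operator to smooth functions as well.

Let $Y=U_0(\log\Sigma)U_0^*$ with $U_0$ Haar distributed. We claim that, for every unitary $W$ with eigenangles $\theta\in\Theta$,
$$\mathbb E_Y\big[(\partial_h+\mathcal D_Y)^jf_Y(0,W)\big]=\frac{P_j(\partial)(\Delta F)(\theta)}{\Delta(\theta)}.\tag{3.3}$$

Both sides depend linearly on the $j$-jet of $F$ at $\theta$. The elementary symmetric functions of the $e^{2i\theta_a}$ are local holomorphic coordinates there. It therefore suffices to take $F$ to be a Schur polynomial in the $e^{2i\theta_a}$, with partition $\kappa$.

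If $\chi_\kappa$ is the corresponding character of $GL_n(\mathbb C)$, then
$$f_Y(h,W)=\chi_\kappa(G^{-*}G)=\chi_\kappa(e^{-hY}We^{hY}W).$$
The last expression is holomorphic in $W$. Consequently,
$$(\partial_h+\mathcal D_Y)^jf_Y(0,W)=\partial_h^j\big[f_Y(h,e^{hY}W)\big]_{h=0}=\partial_h^j\chi_\kappa(e^{2hY}W^2)\big|_{h=0}.$$
Schur's lemma and (2.1) give
$$\mathbb E_Y\chi_\kappa(e^{2hY}W^2)=\frac{\chi_\kappa(\Sigma^{2h})}{\chi_\kappa(I)}F(\theta)=F(\theta)\int e^{(2\kappa+\nu)\cdot t}\mu_h(dt).$$
On the other hand, $\Delta F=\det[e^{i(2\kappa_b+\nu_b)\theta_a}]$. Since $\mu_h$ is symmetric, the integral in (3.2) multiplies $\Delta F$ by the same factor. This proves (3.3).

*Step 3: Taylor coefficients.* The integral $\int f_Y(h,W)\,dW$ does not depend on $U_0$, and Haar invariance gives $\int\mathcal D_Yf\,dW=0$ for every smooth $f$. Integrating (3.3) over $W$ and then integrating by parts, we obtain
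$$\partial_h^j\int f_Y\,dW\Big|_{h=0}=\frac1{n!}\int T\,P_j(\partial)(\Delta F)\,d\theta=\frac1{n!}\int F\Delta\,P_j(-\partial)T\,d\theta.$$
By (3.2), $\Delta P_j(-\partial)T/n!$ is the $j$th derivative of (3.1) at $h=0$. Since $F$ is arbitrary, the Taylor series agree. Analyticity gives equality at $h=1$. ∎

For the general result we use exterior algebra, as is customary for Pfaffian ensembles (cf. [2, 3]). Take a basis $e_\nu$ of $\mathbb C^n$ indexed by $\nu\in\{\nu_1,\dots,\nu_n\}$, and put
$$e(\zeta)=\sum_\nu e^{i\nu\zeta}e_\nu,\qquad E_j=e_{\nu_j}\wedge e_{-\nu_j}.$$
Let $\operatorname{top}$ denote the coefficient of $E_1\wedge\dots\wedge E_m$, with a final factor $e_0$ if $n$ is odd. Define
$$\omega_x(\eta)=\frac{(-1)^{n+1}i\sin\eta}{\cosh x+\cos\eta}=\sum_{r\in\mathbb Z}(-1)^{n+r}\operatorname{sgn}(r)e^{-|rx|}e^{ir\eta},\tag{3.4}$$
where the series holds for $x\ne0$. For a bounded function $g$ of one point, and with $z=\alpha+i|x|/2$, set
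$$\Omega_g(x)=\frac12\iint g(\theta)g(\theta')\,\omega_x(\theta-\theta')\,e(\theta)\wedge e(\theta')\,d\theta\,d\theta'+\frac12\int g(z)\,e(\bar z)\wedge e(z)\,d\alpha.$$
The first term is continuous also at $x=0$, because $e(\theta)\wedge e(\theta')=O(|\sin(\theta-\theta')|)$.

**Theorem 3.2.** *For any positive singular values, the pencil (1.1) almost surely has simple eigenvalues, and the following statements hold.*

1. *Let $k+2l=n$. Let $F$ be bounded, measurable, and symmetric in $k$ phases and in $l$ nonreal points. With $z_j=\alpha_j+i|x_j|/2$ and $t'=(t_{l+1},\dots,t_{n-l})$,*
$$\mathbb E[F;N=k]=\frac{(-1)^{nl}}{2^lk!\,l!}\iiint F(\theta;z)\,\Delta(\bar z_1,z_1,\dots,\bar z_l,z_l,\theta)\,T(\theta+it')\,d\theta\,d\alpha\,\mu(dt).\tag{3.5}$$
2. *For bounded measurable $g$,*
$$\mathbb E\prod_{\text{points}}g=\frac1{m!}\int\operatorname{top}\Big[\Omega_g(x_1)\wedge\dots\wedge\Omega_g(x_m)\wedge\int g(\theta)e(\theta)\,d\theta\Big]\,w(dx),\tag{3.6}$$
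*where the last factor is omitted for even $n$.*
3. *The generating function of $N$ is*
$$\mathbb E\,y^N=y^{n-2m}\,\mathbb E\prod_{j=1}^m\Big(\tanh(\nu_j|x_j|)+y^2\big(1-\tanh(\nu_j|x_j|)\big)\Big).\tag{3.7}$$

*Proof.* We first prove (3.5) for continuous $F$ with compact support among the configurations with simple eigenvalues.

*Step 1: averaging over $\Sigma$.* Both sides of (3.5) are then continuous in $\Sigma$. It suffices to prove the identity averaged against $\varphi(G)\,dG$, where $\varphi\ge0$ is continuous, compactly supported in $GL_n(\mathbb C)$, and depends only on the singular values.

Successive polar coordinates give the QR Jacobian $C_n\prod_jR_{jj}^{2(n-j)+1}$, where $C_n=\prod_{j=0}^{n-1}2\pi^{j+1}/j!$. The averaged measure $\mu$ therefore has density
$$\mu_\varphi(t)=C_n\,e^{(n+1)\sum_jt_j}\int\varphi(R)\prod_{a<b}dR_{ab}.\tag{3.8}$$
We use induction on $l$. The case $l=0$ is Proposition 3.1, or is trivial if $n=0$.

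*Step 2: deflation of a nonreal pair.* We use the anti-triangular form [19] and compute a Jacobian in the manner of [7]. If $G\mathbf x=uG^*\mathbf x$ with $|u|>1$, then $\mathbf x^*G\mathbf x=0$. In an orthonormal basis whose first and last vectors are multiples of $\mathbf x$ and $G\mathbf x$, the matrix $G$ becomes
$$S=\begin{bmatrix}0&0&b\\0&G'&*\\a&*&*\end{bmatrix},\qquad u=a/\bar b,\quad |a|>|b|.$$
The remaining eigenvalues are those of the pencil of $G'$. Their eigenvectors have last component zero, so the phases agree as well. A matrix with $l$ nonreal pairs arises in this way from exactly $l$ ordered pairs of orthogonal lines.

Move the two lines by the skew-Hermitian matrix
$$Z=\begin{bmatrix}0&-\xi^*&-\bar\gamma\\ \xi&0&-\eta\\ \gamma&\eta^*&0\end{bmatrix}.$$
The $(1,1)$ entry of $SZ-ZS$ is $a\bar\gamma+b\gamma$. Up to terms in $\gamma$, its $(2,1)$ block is $G'\xi+a\eta$, and the adjoint of its $(1,2)$ block is $G'^*\xi+\bar b\eta$. The real Jacobian is thus
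$$(|a|^2-|b|^2)\,|\det(\bar bG'-aG'^*)|^2.$$
In these coordinates the manifold of pairs of lines has volume $C_n/(4\pi^2C_{n-2})$.

Write $|a|=e^{s+y}$, $|b|=e^s$, and $u=e^{2i\bar z}$ with $z=\alpha+iy/2$. Let $\zeta'_1,\dots,\zeta'_{n-2}$ be the values of $\zeta$ for $G'$. The Jacobian equals
$$|ab|^{n-1}|\det G'|^2D,\qquad D=2\sinh y\prod_j|2\sin(z-\zeta'_j)|^2.$$
Integrating over the unused argument of $(a,b)$ turns $da\,db$ into $4\pi^2|ab|^2\,ds\,dy\,d\alpha$. Hence
$$\int F\varphi\,dG=\frac1l\int_0^\infty\!\iint F\,D\,\varphi_y(G')\,dG'\,d\alpha\,dy,$$
where
$$\varphi_y(G')=\frac{C_n}{C_{n-2}}|\det G'|^2\int|ab|^{n+1}\varphi(S)\,ds\,d(*).$$

Interchanging the first and last rows makes $S$ block upper triangular. It follows that $\varphi_y$ satisfies the assumptions of Step 1. By (3.8),
$$\mu_{\varphi_y}(t'')=\int\mu_\varphi(s+y,t'',s)\,ds.$$
Moreover, $\Delta(\bar z,z,\zeta')=(-1)^nD\,\Delta(\zeta')$. Apply the induction hypothesis to $\varphi_y$, and use the symmetry of $\mu_\varphi$ to replace $y>0$ by $|x_1|$ with a factor $1/2$. This gives (3.5) for the restricted class of $F$.

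*Step 3: total mass.* Since $|\sin\eta\,\tan((\eta+ix)/2)|\le2$, the integrand in (3.5) is bounded. The right sides of (3.5) therefore define a finite measure on configurations. It gives no mass to multiple eigenvalues, where $\Delta=0$. By Step 2, it is the law of the points restricted to the event of simple spectrum. We verify (3.6) and (3.7) for this measure.

Put $q=m-l$ and expand $T$ by (2.2). As $F\Delta$ is antisymmetric in $\theta$ and $\mu$ is symmetric, all $k!/(2^qq!)$ terms contribute equally. After permuting $t'$ and averaging over the signs of the $x_j$, we may replace $T$ by
$$\frac{k!}{2^qq!}(-1)^{nq}\prod_{j=1}^q\omega_{x_{l+j}}(\theta_{2j-1}-\theta_{2j}).$$
Since $(-1)^{nm}\Delta(\zeta)=\operatorname{top}[e(\zeta_1)\wedge\dots\wedge e(\zeta_n)]$, summation over $l$ gives (3.6).

Now let $g=y$ on phases and $g=1$ on nonreal points. By (3.4),
$$\Omega_g(x)=\sum_{j=1}^m\big(y^2e^{-\nu_j|x|}+\sinh(\nu_j|x|)\big)E_j.\tag{3.9}$$
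Thus (3.6) equals
$$y^{n-2m}\int\prod_j\big(y^2e^{-\nu_j|x_j|}+\sinh(\nu_j|x_j|)\big)\,w(dx).$$
On functions that are even in each coordinate, $\prod_j\cosh(\nu_jx_j)\,w(dx)$ agrees with the law of $x$. This gives (3.7).

At $y=1$ the total mass is one. Hence the spectrum is almost surely simple, and all three statements hold without restriction. ∎

## 4. The diagonal of the triangular factor

For $0\le k<n$ and real $s$, let
$$H_k(s)=\mathbb E\,e^{2(s-k)t_{n-k}}.$$
Then $\log H_k$ is convex and $H_k(k)=1$. For $\tau\in\mathbb R$, put
$$p_a(\tau)=\frac{e^\tau}{e^\tau+\sigma_a^2},\qquad K(\tau)=\sum_a\log(e^\tau+\sigma_a^2).$$
By (1.2) and (1.3),
$$K'(0)=n/2,\qquad K''(0)=v,\qquad |K'''|\le K''.\tag{4.1}$$
Let $X_\tau$ count the successes in independent trials with probabilities $p_a(\tau)$. The function $f_k(\tau)=\partial_\tau\mathbb P(X_\tau>k)$ is a probability density on $\mathbb R$. A superscript $0$ refers to $\Sigma=I$.

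The first part of the next lemma is a determinantal reduction of the kind used by Gorin and Sun [11].

**Lemma 4.1.**

1. *If $k_1,\dots,k_r\in\{0,\dots,n-1\}$ and $s_1,\dots,s_r\in\mathbb R$ are all distinct, then*
$$\mathbb E\exp\Big(2\sum_a(s_a-k_a)t_{n-k_a}\Big)=\frac{\det[H_{k_a}(s_b)/(s_b-k_a)]}{\det[1/(s_b-k_a)]}.\tag{4.2}$$
2. *For $-1<s<n$ we have $H_k(s)=L_k(s)/L_k^0(s)$, where*
$$L_k(s)=\int e^{(s-k)\tau}f_k(\tau)\,d\tau=\int e^{s\tau-K(\tau)}g_k(\tau)\,d\tau.\tag{4.3}$$
*Here $g_k>0$ and $0\le(\log g_k)'\le1$. Moreover, $L_k^0(s)=\Gamma(s+1)\Gamma(n-s)/(k!\,(n-1-k)!)$.*

*Proof.* For the identities we may assume, by continuity, that the $\sigma_a$ are distinct and the $s_b$ are not integers. Let $\sum_{k<n}c_k(s)y^k$ interpolate $y^s$ at the nodes $\sigma_a^2$. Let $b_k(s)=\prod_{j\ne k}(s-j)/(k-j)$ be the Lagrange basis for the nodes $0,\dots,n-1$.

Apply Cramer's rule to both quotients in (2.1). The left side of (4.2) becomes
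$$\det[c_{k_a}(s_b)]\big/\det[b_{k_a}(s_b)].$$
In particular, $c_k=H_kb_k$. Since $(s-k)b_k(s)$ is a function of $s$ times a function of $k$, formula (4.2) follows.

Let $Q(u)=\prod_a(u+\sigma_a^2)$. The interpolant of $y\mapsto1/(u+y)$ is
$$\frac{Q(u)-Q(-y)}{Q(u)(u+y)}=\sum_{k<n}(-y)^ku^{-k-1}\,\mathbb P(X_{\log u}>k).$$
For $-1<s<0$, insert this in $y^s=-\pi^{-1}\sin(\pi s)\int_0^\infty u^s(u+y)^{-1}du$ and integrate by parts. We obtain
$$c_k(s)=\frac{\sin\pi(s-k)}{\pi(s-k)}L_k(s),$$
which extends analytically to $-1<\operatorname{Re}s<n$. The formula for $L_k^0$ is a beta integral. By the reflection formula, $b_k$ and $L_k^0$ satisfy the same relation, so $H_k=L_k/L_k^0$.

Finally,
$$f_k(\tau)=\sum_ap_a(\tau)\,\mathbb P(X_\tau=k,\text{ trial }a\text{ fails}).$$
Each probability in this sum is a positive constant times $e^{k\tau-K(\tau)}$. Thus $g_k$ is a positive combination of the $p_a$, and $(\log p_a)'=1-p_a\in[0,1]$. ∎

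**Lemma 4.2.** *Let $\xi,b>0$. Suppose that $(\log H_k)'(c+\xi)\ge b$ and $(\log H_k)'(c-\xi)\le-b$ for all $k$. Then*
$$M_j\le\frac{\nu_j}{2\xi}\,e^{-b(\nu_j-2\xi)}\qquad\text{whenever }\nu_j>2\xi.$$

*Proof.* Put $a=\nu_j/2$. Evenness gives $M_j\le\int e^{2\xi x}w_j(dx)$. By (4.2), this integral equals
$$\frac{(a+\xi)^2H_{c+a}(c+\xi)H_{c-a}(c-\xi)-(a-\xi)^2H_{c+a}(c-\xi)H_{c-a}(c+\xi)}{4a\xi}.$$
Drop the negative term. Convexity and $H_k(k)=1$ give $H_{c\pm a}(c\pm\xi)\le e^{-b(a-\xi)}$. ∎

**Lemma 4.3.** *Suppose that $v\to\infty$, and let $d=o(v)$. Uniformly for $0\le k<n$ and $|s-n/2|\le d$,*
$$\log\frac{H_k(s)}{H_k(n/2)}=(1+o(1))\frac{(s-n/2)^2}{\ell^2}+o(1).\tag{4.4}$$

*Proof.* Define $\tau_s$ by $K'(\tau_s)=s$, and let $K^*(s)=s\tau_s-K(\tau_s)$. By (4.1), $|K'(\tau)-n/2|\ge v(1-e^{-|\tau|})$. Hence $\tau_s\to0$ and $K''(\tau_s)\sim v$, uniformly in $s$. Also,
$$e^{-|h|}-1+|h|\le\frac{K(\tau_s+h)-K(\tau_s)-sh}{K''(\tau_s)}\le e^{|h|}-1-|h|.$$
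Substitute $\tau=\tau_s+y/\sqrt v$ in (4.3). These bounds and $|(\log g_k)'|\le1$ allow dominated convergence, which gives
$$L_k(s)=(1+o(1))\,g_k(0)\sqrt{2\pi/v}\;e^{K^*(s)}$$
uniformly. The same argument applies to $L_k^0$, since $v^0=n/4\ge v$.

The left side of (4.4) is therefore $I(s)-I(n/2)+o(1)$, where $I=K^*-(K^0)^*$. We have $I'(n/2)=0$ and
$$I''(s)=\frac1{K''(\tau_s)}-\frac n{s(n-s)}=\frac{\sum_{a<b}(p_a(\tau_s)-p_b(\tau_s))^2}{s(n-s)K''(\tau_s)}.$$
Each nonzero difference $p_a-p_b$ has logarithmic derivative $1-p_a-p_b\in[-1,1]$. Since $\tau_s\to0$, it follows that
$$I''(s)=(1+o(1))I''(n/2)=(2+o(1))/\ell^2.$$
Integrating twice proves (4.4). ∎

## 5. Existence of real eigenvalues

From now on, the singular values may depend arbitrarily on $n$.

**Theorem 5.1.** *For the pencil (1.1), the following statements hold.*

1. *If $v\to\infty$, then $N\to\infty$ in probability.*
2. *For every $v_0>0$ there are $C,\delta,n_0>0$ such that $v\le v_0$ and $n\ge n_0$ imply $\mathbb EN\le C$ and $\mathbb P(N\le1)\ge\delta$.*

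*In particular, for even $n\to\infty$, the probability of a real eigenvalue tends to one if and only if $v\to\infty$.*

*Proof.* 1) We have $\ell^2\ge2v$. For bounded $|k-c|$, Lemma 4.3 and $H_k(k)=1$ show that $H_k(k\pm\sqrt v)$ is bounded. Hence $t_{n-k}\to0$ in probability. For every fixed $r$, formula (3.7) now gives
$$\mathbb P(N\ge2r)\ge\mathbb E\prod_{j=m-r+1}^m\big(1-\tanh(\nu_j|x_j|)\big)\longrightarrow1.$$

2) All constants below depend only on $v_0$, and $n$ is large. We treat large and small $\nu_j$ separately.

By (4.1), $|K'(\tau)-n/2|\le7v_0$ on $[-2,2]$. Put $\xi=7v_0+3$. For $s=c+\xi$, the integrand in (4.3) has logarithmic derivative at least $2$ on $(-\infty,2]$. After normalization, its distribution function is therefore at most half its density there, so its mean is at least $3/2$. Thus $(\log L_k)'(c+\xi)\ge3/2$. In the same way, $(\log L_k)'(c-\xi)\le-3/2$.

The gamma formula gives $(\log L_k^0)'(c\pm\xi)\to0$. Hence Lemma 4.2 applies with $b=1$. Since
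$$\mathbb E\big(1-\tanh(\nu_j|x_j|)\big)=\int e^{-\nu_j|x|}w_j(dx)\le M_j,$$
formula (3.7) shows that $\mathbb EN$ is bounded. Choose $D$ with $\sum_{\nu_j>D}M_j\le1/8$. By Markov's inequality,
$$\mathbb P\Big(\prod_{\nu_j>D}\tanh(\nu_j|x_j|)\ge\tfrac12\Big)\ge\tfrac34.\tag{5.1}$$

Now let $\nu_j\le D$. Differentiating $H_k=L_k/L_k^0$ at $s=k$, for $k=n-j$ and $k=j-1$, gives
$$2\,\mathbb Ex_j=\int\mathbb P(j\le X_\tau\le n-j)\,d\tau-\sum_{r=j}^{n-j}\frac n{r(n-r)}.$$
The sum tends to zero.

A sum of independent Bernoulli variables has a mode at the floor or ceiling of its mean [4]. Thus $X_0$ has a mode $r_0\in\{m,n-m\}$. Since $\operatorname{Var}X_0=v$, Chebyshev's inequality gives $\mathbb P(X_0=r_0)\ge3/(16\sqrt{v_0}+4)$. The logarithmic derivative of $\mathbb P(X_\tau=r_0)$ is $r_0-K'(\tau)$, which is bounded on $[-2,2]$. Consequently, $\mathbb Ex_j\ge\delta_1>0$.

By Lemma 2.2, $x_j$ is constant or has a log-concave density $f$. In the latter case, let $f(y)=h>0$. Then $f(y+e/h)\le h/e$, since otherwise $f$ would have mass greater than one. Log-concavity gives $f(y+r)\le he^{-hr/e}$ for $r\ge e/h$, and so
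$$\mathbb E(x_j-y)_+\le(e+e^2)/h\le11/h.$$
It follows that $f\le22/\delta_1$ on $[-\delta_1/2,\delta_1/2]$.

In either case there is $\delta_2>0$ such that, with probability at least $3/4$, we have $|x_j|\ge\delta_2$ for all $j$ with $\nu_j\le D$. Together with (5.1) and (3.7), this yields
$$\mathbb P(N\le1)\ge\tfrac14(\tanh\delta_2)^D.$$
The final assertion follows by passing to subsequences. ∎

## 6. Universality near the real axis

Assume now that
$$v\to\infty\quad\text{and}\quad n-4v\to\infty.\tag{6.1}$$
Since $\ell^2\ge2v$ and $\ell^2/v^2=2/v+8/(n-4v)$, we have $\ell\to\infty$ and $\ell=o(v)$. Let $X$ be a standard normal variable, with density $\gamma$.

**Lemma 6.1.** *Under (6.1), the following statements hold.*

1. *For every $D>0$ there is $C$ such that $M_J\le C\exp(-D\max_{j\in J}\nu_j/\ell)$ for all large $n$ and all nonempty $J$.*
2. *Let $|J|=r$ be fixed, and suppose that the numbers $\nu_j/\ell$, $j\in J$, tend to distinct positive limits $\beta_1,\dots,\beta_r$. Then the image of $w_J$ under $x\mapsto\ell x$ converges weakly to $\prod_ae^{-\beta_a^2/2}\gamma(X_a)\,dX_a$.*

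*Proof.* 1) For fixed $d>0$, Lemma 4.3 gives $\log(H_k(c\pm d\ell)/H_k(c))\to d^2$, uniformly in $k$. By convexity, Lemma 4.2 applies with $\xi=d\ell$ and $b=d/(2\ell)$. Take $d>2D$ and use $M_J\le M_j\le1$.

2) The Laplace transform $\int e^{\ell y\cdot x}w_J(dx)$ is given by (4.2), with indices $c\pm\nu_j/2$ and exponents $c\pm\ell y_a/2$. For these values, Lemma 4.3 gives
$$H_k(s)=\exp\Big(\frac{(s-c)^2-(k-c)^2}{\ell^2}+o(1)\Big).$$
Suppose that all the numbers $\pm y_a,\pm\beta_a$ are distinct. After multiplying every entry in (4.2) by $\ell$, the denominator tends to a nonzero Cauchy determinant. The quotient therefore tends to $\prod_ae^{(y_a^2-\beta_a^2)/2}$. Convexity extends this convergence to all $y\in\mathbb R^r$, and the continuity theorem for Laplace transforms applies. ∎

To describe the limit, let $\mathcal X$ be the disjoint union of $\mathbb R\times\{+,-\}$ and the open upper half-plane, with Lebesgue measure. To each $P\in\mathcal X$ we attach two functions of $\beta\in\mathbb R$:
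$$\begin{aligned}
P=(\xi,\pm):&\quad\phi_P(\beta)=e^{i\beta\xi},&&\psi_P(\beta)=-\frac{\operatorname{sgn}\beta}{2\pi}\,e^{\beta^2/2}\operatorname{erfc}(|\beta|/\sqrt2)\,e^{i\beta\xi},\\
P=z:&\quad\phi_P(\beta)=e^{i\beta\bar z},&&\psi_P(\beta)=\frac2\pi\,\gamma(2\operatorname{Im}z)\,e^{i\beta z}.
\end{aligned}$$
Define the skew form
$$\langle f,g\rangle=\frac12\int_0^\infty\big(f(\beta)g(-\beta)-f(-\beta)g(\beta)\big)e^{-\beta^2/2}\,d\beta.$$
For real points $P,P'$ with opposite signs and positions $\xi,\xi'$, put
$$\varepsilon(P,P')=-\frac i{2\pi^2}\,\mathbb E\frac{\xi-\xi'}{X^2+(\xi-\xi')^2}.$$
For all other pairs put $\varepsilon=0$. Finally, let
$$\mathcal K(P,P')=\begin{bmatrix}\langle\phi_P,\phi_{P'}\rangle&\langle\phi_P,\psi_{P'}\rangle\\ \langle\psi_P,\phi_{P'}\rangle&\langle\psi_P,\psi_{P'}\rangle-\varepsilon(P,P')\end{bmatrix}.\tag{6.2}$$

**Theorem 6.2.** *Consider the pencils (1.1) with $n\to\infty$ and $\Sigma\ne I$. Let $\Xi_n\subset\mathcal X$ consist of the points $(\ell\lambda,\pm)$ for the real eigenvalues with their signs, and the points $\ell\lambda$ for the eigenvalues with $\operatorname{Im}\lambda>0$.*

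1. *If (6.1) holds, then $N/\ell\to\sqrt{2/\pi}$ in $L^2$.*
2. *There is a unique point process $\Xi$ on $\mathcal X$ with correlation functions $\operatorname{Pf}[\mathcal K(P_a,P_b)]_{a,b=1}^p$. We have $\Xi_n\to\Xi$ in distribution, in the vague topology, if and only if (6.1) holds.*

*Proof.* 1) By (3.7),
$$\mathbb E\binom{\lfloor N/2\rfloor}r=\sum_{|J|=r}\int e^{-\sum_{j\in J}\nu_j|x_j|}\,w_J(dx).$$
The numbers $\nu_j/\ell$ have spacing $2/\ell$ and fill $(0,\infty)$ in the limit. Also, $e^{-\beta^2/2}\,\mathbb Ee^{-\beta|X|}=\operatorname{erfc}(\beta/\sqrt2)$. Lemma 6.1 and dominated convergence give
$$\ell^{-r}\,\mathbb E\binom{\lfloor N/2\rfloor}r\longrightarrow\frac1{r!}\Big(\frac12\int_0^\infty\operatorname{erfc}(\beta/\sqrt2)\,d\beta\Big)^r=\frac{(2\pi)^{-r/2}}{r!}.$$
The cases $r=1,2$ prove the claim.

2) Assume (6.1). Since $\ell\tan(z/\ell)\to z$ locally uniformly, we may replace $\ell\lambda$ by $\ell\arctan\lambda$. Fix $F\in C_c(\mathcal X)$. Define $f$ to be $F(\ell\theta,+)$ for phases near $0$, $F(\ell(\theta-\pi),-)$ for phases near $\pi$, and $F(\ell z)$ for nonreal points near $0$. Elsewhere let $f=0$. We compute the limit of each coefficient of the polynomial $\mathbb E\prod(1+yf)$.

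*Step 1: expansion.* Write $\Omega_{1+yf}=\Omega_1+\Lambda$. By (3.9), $\Omega_1(x)=\sum_j\cosh(\nu_jx)E_j$. For even $n$, expanding (3.6) and using the symmetries of $w$ gives
$$\mathbb E\prod(1+yf)=\sum_r\frac1{r!}\sum_{|J|=r}\int\Big[\bigwedge_{j\in J}\Lambda(x_j)\Big]_J\,w_J(dx).\tag{6.3}$$
Here $[\cdot]_J$ is the coefficient of $\bigwedge_{j\in J}E_j$. Only terms with $r\le p$ contribute to $y^p$.

Write $\Lambda=\frac12\sum\Lambda_{\nu\nu'}\,e_\nu\wedge e_{\nu'}$. By (3.4), for $x\ne0$,
$$\begin{aligned}
\Lambda_{\nu\nu'}(x)={}&y\big(\operatorname{sgn}(\nu)e^{-|\nu x|}-\operatorname{sgn}(\nu')e^{-|\nu'x|}\big)\int f(\theta)e^{i(\nu+\nu')\theta}\,d\theta\\
&+y\sinh\frac{(\nu-\nu')|x|}2\int f(\alpha+i|x|/2)\,e^{i(\nu+\nu')\alpha}\,d\alpha\\
&+y^2\iint f(\theta)f(\theta')\,\omega_x(\theta-\theta')\,e^{i\nu\theta+i\nu'\theta'}\,d\theta\,d\theta'.
\end{aligned}\tag{6.4}$$

*Step 2: domination.* The second term of (6.4) vanishes unless $|x|\le C/\ell$. The Fourier coefficients of $\omega_x$ have modulus at most one, so the double integral is bounded by $\int|f|^2d\theta=O(1/\ell)$. Thus each coefficient of (6.4) is bounded by
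$$C\ell^{-1}e^{C(|\nu|+|\nu'|)/\ell},$$
uniformly in $x$, including $x=0$ by continuity. By Lemma 6.1, for fixed $r$ the coefficients of the summand in (6.3) are $O(\ell^{-r}e^{-\sum_{j\in J}\nu_j/\ell})$.

For odd $n$, the last factor in (3.6) is $e_0+y\int fe\,d\theta$. The term $e_0$ gives (6.3) again. The other term has entries $O(1/\ell)$, so the same estimate shows that its contribution to each coefficient is $O(1/\ell)$.

*Step 3: the limit.* Put $\nu=\ell\beta$, $\nu'=\ell\beta'$, and $x=X/\ell$, and multiply (6.4) by $\ell$. The first two terms become independent of $n$.

In the third term, points of equal sign contribute $o(1)$. For opposite signs the exponential supplies a factor $(-1)^{n+1}$, and
$$\frac{(-1)^{n+1}}\ell\,\omega_{X/\ell}(\pi+\eta/\ell)\longrightarrow\frac{-2i\eta}{X^2+\eta^2}$$
locally uniformly for $X\ne0$. Averaging the limit of $\ell\Lambda$ over a standard normal $X$ therefore gives
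$$\bar\Lambda=y\int F(P)\,\phi_P\wedge\psi_P\,dP+\frac{y^2}2\iint F(P)F(P')\,\varepsilon(P,P')\,\phi_P\wedge\phi_{P'}\,dP\,dP'.$$

By Lemma 6.1 and Step 2, the series (6.3) converges coefficientwise to
$$\sum_r\frac1{r!}\int_{(0,\infty)^r}\Big[\frac{\bar\Lambda^{\wedge r}}{r!}\Big](\beta_1,-\beta_1,\dots,\beta_r,-\beta_r)\prod_a\frac{e^{-\beta_a^2/2}}2\,d\beta_a.$$
A wedge of functions is evaluated here as a determinant. De Bruijn's identity [3] states that
$$\frac1{r!}\int(h_1\wedge\dots\wedge h_{2r})(\beta_1,-\beta_1,\dots,\beta_r,-\beta_r)\prod_a\frac{e^{-\beta_a^2/2}}2\,d\beta_a=\operatorname{Pf}[\langle h_a,h_b\rangle].$$
The coefficient of $y^p$ in $\sum_r\bar\Lambda^{\wedge r}/r!$ is the integral, against $\prod_aF(P_a)\,dP_a/p!$, of
$$\sum_{\substack{S\subseteq\{1,\dots,p\}\\|S|\text{ even}}}\operatorname{Pf}[\varepsilon(P_a,P_b)]_{a,b\in S}\ \bigwedge_{a\in S}\phi_{P_a}\wedge\bigwedge_{a\notin S}(\phi_{P_a}\wedge\psi_{P_a}).$$
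After de Bruijn's identity is applied, this is the expansion of $\operatorname{Pf}[\mathcal K(P_a,P_b)]$ in its entries $-\varepsilon$. Indeed, removing the indices $\psi_{P_a}$, $a\in S$, produces the sign $(-1)^{|S|/2}$, which cancels the minus signs. We have shown that
$$\mathbb E\sum_{P_1,\dots,P_p\text{ distinct}}\ \prod_aF(P_a)\longrightarrow\int\prod_aF(P_a)\,\operatorname{Pf}[\mathcal K(P_a,P_b)]\,dP_1\cdots dP_p.$$

The kernel is locally bounded. By Hadamard's inequality, the Pfaffians are at most $C^pp^{p/2}$ on compact sets, so the limiting moments are determinate. Polarization and the method of moments now give existence and uniqueness of $\Xi$, and convergence in distribution.

*Step 4: necessity.* From (6.2), the intensity of $\Xi$ is
$$\frac1{\pi\sqrt{2\pi}}\ \text{ on each signed copy of }\mathbb R,\qquad\frac1\pi\operatorname{erf}(\sqrt2\operatorname{Im}z)\ \text{ on the half-plane}.\tag{6.5}$$
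If $v$ is bounded along a subsequence, then so is $\mathbb EN$, by Theorem 5.1. Fatou's lemma and (6.5) exclude convergence to $\Xi$.

If $n-4v$ is bounded along a subsequence, then so is $n/\ell$. The law of $G$ is invariant under $G\mapsto e^{i\eta}G$, which translates all values $\zeta$ by $\eta$. Hence any limit of $\Xi_n$ has finite expected mass in the strip $|\operatorname{Re}z|<1$. This again contradicts (6.5). ∎

**Remark 6.3.** By the same rotation invariance, under (6.1) the limit $\Xi$ also occurs around any fixed $\lambda_0\in\mathbb R$, with magnification $\ell/(1+\lambda_0^2)$. An error function profile as in (6.5) also appears in a limit of the Gaussian model in [18].

**Remark 6.4.** Expanding (6.2) for two real points at a small distance $\eta>0$ gives the pair densities
$$\frac{1-8/(3\pi)}{4\pi^2}\,\eta^2\quad\text{(equal signs)},\qquad\frac\eta{(2\pi)^{3/2}}\quad\text{(opposite signs)}$$
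to leading order. In the limit process, very close real eigenvalues therefore typically have opposite signs.

## 7. Examples and related structures

**Example 7.1.** Let $n=2$ and $\sigma_1>\sigma_2$. Then $R_{11}^2$ is uniform on $[\sigma_2^2,\sigma_1^2]$, and $R_{11}R_{22}=\sigma_1\sigma_2$. Evenness of $w_1$ gives $\mathbb E\tanh|x_1|=\mathbb E\operatorname{sgn}x_1$. Hence
$$\mathbb P(N=0)=\frac{\sigma_1-\sigma_2}{\sigma_1+\sigma_2}.$$

**Example 7.2.** Let $n$ be even, and let $\kappa=\kappa_n$ be the condition number of $G$.

If the singular values form a geometric progression, their normalized logarithms are equally spaced and symmetric about zero. By Theorem 5.1, real eigenvalues exist with probability tending to one exactly when $\log\kappa=o(n)$.

If instead the singular values take two values, each $n/2$ times, then $v=n\kappa/(1+\kappa)^2$. The criterion becomes $\kappa=o(n)$. Thus the condition number alone does not decide the question.

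**Example 7.3.** For independent GUE matrices $A,B$, the matrix $G$ has independent complex Gaussian entries. The Marchenko–Pastur law gives $v/n\to1/6$, and hence $\ell^2/n\to1$, in probability. Conditioning on the singular values yields $N/\sqrt n\to\sqrt{2/\pi}$ in probability, in agreement with the observation in [15]. Theorem 6.2 says that, under (6.1), every pencil (1.1) behaves near the real axis like a Gaussian pencil of size $\ell^2$.

The results transfer directly to related structures from [15, Sec. 5]. The number $N$ also counts the imaginary eigenvalues of the $*$-even pencil $A-\lambda(iB)$ and the unimodular eigenvalues of the $*$-palindromic pencil $G-\lambda G^*$. Theorem 3.2 is equivalently the law of the canonical form of $U\Sigma V$ under $*$-congruence, so it assigns probabilities to the generic forms of [6].

## 8. Conclusions

For complex Hermitian pencils with $B+iA=U\Sigma V$, where $\Sigma$ is positive diagonal and $U,V$ are independent Haar unitary matrices, we have found the exact law of the eigenvalues and their signs. In this class, the behavior observed in [15] holds for large even sizes precisely when $v\to\infty$. When also $n-4v\to\infty$, the singular values affect the local limit only through the scale $\ell$.

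We have not determined the fluctuations of $N$ for general $\Sigma$, or the local limits when $n-4v$ stays bounded. The proofs use two-sided complex unitary invariance, so they do not cover real symmetric pencils or general pencils with independent entries.
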